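\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}
\renewcommand{\arraystretch}{1.3}

\title{The number of scenarios needed for solution robustness\\ in network optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule\medskip
\begin{small}
\noindent\textbf{Abstract}\smallskip

The \textit{proactive problem} of Ales and Elloumi asks for an optimal nominal solution that can be adapted to a list of scenarios with few changes on average. Its formulation contains one copy of the nominal problem per scenario. We ask how many scenarios must be kept, with new weights, to preserve the average \textit{solution cost} of every solution within a factor $1\pm\eps$.

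For integer flows on $m$ arcs and the $\ell_1$ distance $d_{val}$, the answer is cubic in $m$. We show that $O(nm^2\lambda\eps^{-2}\log(m\lambda/\eps))$ scenarios are sufficient. Here $n$ is the number of nodes and $\lambda$ measures the rarity of the tightest arc bounds, with $\lambda\le 1+\ln|\mathcal S|$ for a set $\mathcal S$ of equally weighted scenarios. The scenarios are selected by sorting and sampling, without computing any flow. Conversely, $m^{3-o(1)}\lambda\eps^{-2}$ scenarios may be necessary, both for the min-cost flow problem with uncertain arc demands and for the max-flow problem with uncertain capacities. The proof builds a network in which repairing a flow amounts to decoding a Reed--Muller code.

For the support distance $d_{struct}$, the answer is $2^{\Theta(m)}$. In railway line planning, on the other hand, polynomially many scenarios are sufficient for both distances.

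\medskip\noindent\textit{Keywords:} Solution robustness; Proactive problem; Scenario reduction; Network flows; Coresets; Locally decodable codes.
\end{small}
\medskip\hrule

\section{Introduction}

When a transportation plan is repeated every week, any departure from it has a cost, since operators and users must change their habits. Ales and Elloumi~\cite{AE21,AE23} measure this \textit{solution cost} by a distance between the nominal solution and the solution adapted to a scenario. Their \textit{proactive problem} selects, among the optimal nominal solutions, one with the smallest average solution cost.

Each scenario adds a full set of variables to this problem, so that only a few can be used. The experiments of~\cite{AE21} use at most ten and show that the result depends on which ones are chosen. The authors also point out that their formulation is no longer compact when the scenarios range over a whole box. This raises the following question. \textit{How many scenarios does the proactive problem really need?}

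We look for a reweighted subset of the scenarios which preserves the average solution cost of every solution up to a relative error $\eps$. A relative error is appropriate because a robust solution is unaffected by most scenarios. Its cost is then small, and comes entirely from scenarios that a plain random sample may miss. For the same reason, it is not clear that a small subset exists.

We answer the question for the two flow problems and the two distances of~\cite{AE21}. With the $\ell_1$ distance, the number of scenarios needed on $m$ arcs grows as $m^{3\pm o(1)}/\eps^2$. In comparison, a sum of norms in dimension $m$ can always be reduced to a nearly linear number of terms~\cite{JLLS}. With the support distance, the number is exponential.

Section~\ref{sec:def} defines reductions and reviews related work. Section~\ref{sec:val} proves the upper and lower bounds for the $\ell_1$ distance, and Section~\ref{sec:struct} treats the support distance. Section~\ref{sec:line} applies the same sampling rule to railway line planning.

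\section{Reduced scenario sets for the proactive problem}\label{sec:def}

\subsection{Reactive and proactive solution costs}

Let $G=(V,A)$ be a digraph with $n$ nodes, $m\ge2$ arcs and no isolated node. A \textit{flow} is a vector $x\in\mathbb N^A$ which satisfies the conservation constraints. In the min-cost flow problem, these prescribe the net supply of each node. In the max-flow problem, they require a zero net supply at each node other than the source $s$ and the sink $t$.

Each scenario $i$ of a finite set $\mathcal S$ has a weight $w_i>0$, with $\sum_i w_i=1$. It has integer arc demands $\ell^i\ge0$ and integer or infinite capacities $u^i$. The set $X_i$ of flows $y$ such that $\ell^i\le y\le u^i$ is assumed to be nonempty. As in~\cite{AE21}, only the demands are uncertain in the min-cost flow problem ($MCF$), only the capacities are uncertain in the max-flow problem ($MF$), and an adapted flow need not be optimal for its scenario. Our upper bounds also hold when demands and capacities are both uncertain.

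The two distances of~\cite{AE21} are
\[
d_{val}(x,y)=\sum_{a\in A}|x_a-y_a|,\qquad d_{struct}(x,y)=\sum_{a\in A}|\mathbf 1_{x_a>0}-\mathbf 1_{y_a>0}|.
\]
For a distance $d$, let
\[
\varphi_i(x)=\min_{y\in X_i}d(x,y),\qquad \Phi(x)=\sum_{i\in\mathcal S}w_i\varphi_i(x).
\]
The \textit{reactive problem} computes $\varphi_i(x)$. The \textit{proactive problem} minimizes $\Phi$ over the optimal nominal flows.

\subsection{Reductions and rarity}

\begin{definition}
Let $0<\eps<1$. An \textit{$\eps$-reduction} is a vector $w'\in\mathbb R_+^{\mathcal S}$ such that $\Phi'=\sum_iw'_i\varphi_i$ satisfies $|\Phi'(x)-\Phi(x)|\le\eps\,\Phi(x)$ for every flow $x$. Its \textit{size} is the number of scenarios with $w'_i>0$.
\end{definition}

An $\eps$-reduction preserves the optimal value of the proactive problem within a factor $1\pm\eps$. An optimal solution for $w'$ is optimal for $w$ within a factor $(1+\eps)/(1-\eps)$. Both statements hold for all nominal data and for any tolerance on the nominal objective. A single reduction thus serves for the whole trade-off between nominal objective and solution cost.

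We write the $2m$ bounds of scenario $i$ as inequalities $\pi_j(x)\ge\theta_{ij}$. The pair $(\pi_j(x),\theta_{ij})$ is $(x_a,\ell^i_a)$ for a demand and $(-x_a,-u^i_a)$ for a capacity.

\begin{definition}\label{def:depth}
The \textit{depth} $r_{ij}$ of scenario $i$ for bound $j$ is the total weight of the scenarios $i'$ such that $\theta_{i'j}\ge\theta_{ij}$. The \textit{score} of scenario $i$, the mean score and the \textit{rarity} of the instance are
\[
\sigma_i=\sum_j\frac1{r_{ij}},\qquad \bar\sigma=\sum_iw_i\sigma_i,\qquad \lambda=1+\max_{i,j}\ln\frac1{r_{ij}}.
\]
\end{definition}

We always have $\lambda\le1+\ln(1/\min_iw_i)$. The rarity can be much smaller than this bound, since it only depends on the marginal distribution of each arc bound.

\subsection{Literature review on scenario reduction}

Replacing a distribution by a reweighted subset of its scenarios is classical in stochastic programming. Dupa\v cov\'a, Gr\"owe-Kuska and R\"omisch~\cite{DGR} choose the subset through a probability metric, which controls an additive error. Other methods use the objective function to guide the selection~\cite{ZWJW,WMPRW}. The standard bounds for sample average approximation are also additive~\cite{KSH}. Relative guarantees are known when recourse is at most a bounded factor more expensive than acting in advance~\cite{CCP}. No such factor exists here, as a scenario may cost nothing for one optimal nominal solution and a positive amount for another.

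In computational geometry, a reduction is called a \textit{coreset}. Sums of seminorms have coresets of nearly linear size~\cite{JLLS}. Our functions $\varphi_i$ vanish on large sets and are closer to hinge losses, for which relative guarantees such as those of~\cite{MMR} depend on an imbalance parameter of the data. Our upper bound follows the sensitivity sampling scheme of~\cite{LS,FL}. Its ingredients are a Hoffman-type error bound~\cite{Hoffman}, a harmonic sum over ranks as in~\cite{VX}, and the double sampling argument of~\cite{VC,Haussler}. The step specific to flows is a covering bound which depends neither on the capacities nor on the weights.

Our main contribution is the matching lower bound. A link between locally decodable codes and averages of smooth functions that are hard to sample was found by Bri\"et, Dvir and Gopi~\cite{BDG}. We use the classical decoding of Reed--Muller codes along lines~\cite{Yekhanin}, and show that it can be carried out by the repair of a flow. This yields one factor $m$. The two others come from combining many decoding problems in the same network. To our knowledge, no bound on the size of reductions was known for the proactive problem.

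\section{Scenario reduction for flow problems with distance $d_{val}$}\label{sec:val}

The problem considered is the following.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textsc{Scenario Reduction Problem}\\
\begin{tabular}{lp{0.8\textwidth}}
Input: & A network, a weighted set of scenarios, a distance $d$ and an accuracy $\eps$.\\
Output: & An $\eps$-reduction of small size.
\end{tabular}}}\medskip

Table~\ref{tab:results} summarizes our results for flows. In this section the distance is $d_{val}$.

\begin{table}[H]\centering
\begin{tabular}{lcc}\hline
 & $d_{val}$ & $d_{struct}$\\\hline
\textbf{Sufficient} & $O(nm^2\lambda\eps^{-2}\log(m\lambda/\eps))$ (Section~\ref{sec:upper}) & $2^m$ (Section~\ref{sec:struct})\\
\textbf{Necessary} & $m^{3-o(1)}\lambda\eps^{-2}$ (Section~\ref{sec:lower}) & $2^{\Omega(m)}$ (Section~\ref{sec:struct})\\\hline
\end{tabular}
\caption{Worst-case size of an $\eps$-reduction for $MCF$ and for $MF$. Note that $n\le2m$. The parameter range of the lower bound for $d_{val}$ is given in Corollary~\ref{cor:tight}.}\label{tab:results}
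\end{table}

\subsection{A cubic number of scenarios is sufficient}\label{sec:upper}

We call \textit{depth sampling} the following procedure. Start from $w'=0$ and make $N$ independent draws. Each draw selects a scenario $i$ with probability $w_i\sigma_i/\bar\sigma$ and adds $\bar\sigma/(N\sigma_i)$ to $w'_i$. The scores are obtained by sorting the scenarios once per bound.

\begin{theorem}\label{th:upper}
For some $N=O(nm^2\lambda\eps^{-2}\log(m\lambda/\eps))$, depth sampling returns an $\eps$-reduction for $d_{val}$ with probability at least $1-2^{-m}$.
\end{theorem}

We first establish three properties. In the case of $MF$ we identify $s$ and $t$, so that flows differ by circulations in both problems. Let $Q=\prod_a[Q^-_a,Q^+_a]$ be a box which contains a real circulation. We denote by $\psi(Q)$ the minimum of $\|z\|_1$ over the real circulations $z\in Q$, and by $v(Q)$ the $\ell_1$ distance from $0$ to $Q$. By the integrality of convex cost flows with integer breakpoints (\cite{AMO}, Chapter 14),
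\[
\varphi_i(x)=\psi(Q_i(x)),\qquad\text{where } Q_i(x)=\prod_{a\in A}[\ell^i_a-x_a,\,u^i_a-x_a].
\]

\begin{property}\label{pr:repair}
We have $v(Q)\le\psi(Q)\le n\,v(Q)$, and any circulation $z$ attaining $\psi(Q)$ satisfies $\|z\|_\infty\le v(Q)$. If two bounded boxes $Q$ and $Q'$ contain circulations and their corresponding endpoints differ by at most $\delta$, then $|\psi(Q)-\psi(Q')|\le nm\delta$.
\end{property}

\begin{proof}
The inequality $v(Q)\le\psi(Q)$ is immediate. Decompose an optimal $z$ as $\sum_Ct_C\chi_C$, where $t_C>0$ and each $\chi_C$ is the signed incidence vector of a simple cycle whose signs agree with those of $z$. Call an arc \textit{forced} if $z_a=Q_a^->0$ or $z_a=Q_a^+<0$. Each cycle contains a forced arc, since otherwise subtracting a small multiple of $\chi_C$ would keep $z$ in $Q$ and reduce its norm. Hence
\[
\sum_Ct_C\le\sum_{a\text{ forced}}|z_a|\le v(Q).
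\]
A cycle has at most $n$ arcs, which gives the bounds on $\|z\|_\infty$ and $\|z\|_1$. Finally, $v(Q'-z)\le m\delta$, so $Q'$ contains a circulation at distance at most $nm\delta$ from $z$. The last claim follows by symmetry.
\end{proof}

\begin{property}\label{pr:score}
We have $\bar\sigma\le2m\lambda$. Moreover, $v(Q_i(x))\le\sigma_i\Phi(x)$ for each scenario $i$ and each flow $x$.
\end{property}

\begin{proof}
Fix a bound $j$. Let $\rho_1<\dots<\rho_k=1$ be the distinct depths for $j$, and let $\rho_0=0$. The scenarios of depth $\rho_h$ have total weight $\rho_h-\rho_{h-1}$. Thus
\begin{equation}\label{eq:harmonic}
\sum_i\frac{w_i}{r_{ij}}=\sum_{h=1}^k\frac{\rho_h-\rho_{h-1}}{\rho_h}\le1+\sum_{h=2}^k\ln\frac{\rho_h}{\rho_{h-1}}\le\lambda .
\end{equation}
Let $v_{ij}(x)=\max(0,\theta_{ij}-\pi_j(x))$ be the violation of bound $j$ in scenario $i$. It is at most $\varphi_i(x)$ and it is nondecreasing in $\theta_{ij}$. Consequently,
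\begin{equation}\label{eq:depth}
r_{ij}\,v_{ij}(x)\le\sum_{i'}w_{i'}v_{i'j}(x)\le\Phi(x).
\end{equation}
Since $v(Q_i(x))=\sum_jv_{ij}(x)$, both claims follow by summing over $j$.
\end{proof}

If $\Phi(x)=0$, then $\Phi'(x)=0$ for any $w'$. We therefore only consider flows with $\Phi(x)>0$, and we set
\[
g_x(i)=\frac{\bar\sigma\,\varphi_i(x)}{\sigma_i\,\Phi(x)},\qquad B=n\bar\sigma\le2nm\lambda .
\]
The two properties give $0\le g_x\le B$. The expectation of $g_x$ on one draw is $1$, and its average over the $N$ draws is $\Phi'(x)/\Phi(x)$.

\begin{property}\label{pr:net}
For any list of $2N$ scenarios, there is a set $\mathcal N$ of at most $(225Nm^2B/\eps)^{m+1}$ flows with the following property. For each flow $x$, some $\tilde x\in\mathcal N$ satisfies $|g_x(i)-g_{\tilde x}(i)|\le\eps/8$ for all scenarios $i$ of the list.
\end{property}

\begin{proof}
Divide $Q_i(x)$ by $\sigma_i\Phi(x)$. By Property~\ref{pr:score}, the scaled box is at $\ell_1$ distance at most $1$ from $0$. By Property~\ref{pr:repair}, truncating its endpoints to $[-1,1]$ does not change $\psi$. As $\psi$ is positively homogeneous, the truncated box $\widehat Q_i(x)$ satisfies $g_x(i)=\bar\sigma\,\psi(\widehat Q_i(x))$.

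Before truncation, each finite endpoint is a linear function of the point
\[
\big(x/\Phi(x),\,1/\Phi(x)\big)\in\mathbb R^{m+1}.
\]
Let $\kappa=\lceil8mB/\eps\rceil\le9mB/\eps$. For each scenario of the list, compare each finite endpoint with each multiple of $1/\kappa$ in $[-1,1]$. This amounts to taking the signs of $P\le12Nm\kappa$ affine functions on $\mathbb R^{m+1}$. By the standard count of the faces of a hyperplane arrangement, the number of sign vectors in $\{-,0,+\}^P$ is at most $\sum_{h\le m+1}2^h\binom Ph\le(2P+1)^{m+1}$.

We put in $\mathcal N$ one flow for each sign vector that occurs. If $x$ and $\tilde x$ have the same sign vector, their truncated endpoints differ by at most $1/\kappa$. Property~\ref{pr:repair} then gives $|g_x(i)-g_{\tilde x}(i)|\le\bar\sigma nm/\kappa\le\eps/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $N=\lceil CmB\eps^{-2}\ln(mB/\eps)\rceil$ for a large constant $C$. Take two independent samples of $N$ draws, and let $E_1(x)$ and $E_2(x)$ be the averages of $g_x$ on them. The variance of $g_x$ is at most $B$. For a fixed $x$, Chebyshev's inequality thus gives $|E_2(x)-1|\le\eps/2$ with probability at least $1/2$. The probability that the first sample fails is therefore at most twice the probability of the event
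\[
\mathcal E:\quad\text{some flow $x$ satisfies } |E_1(x)-1|>\eps\text{ and }|E_2(x)-1|\le\eps/2 .
\]

Condition on the $N$ unordered pairs formed by the draws of the same rank in the two samples, and let $\mathcal N$ be given by Property~\ref{pr:net}. The orders within the pairs remain independent and uniform. For $\tilde x\in\mathcal N$, the sum $S=E_1(\tilde x)+E_2(\tilde x)$ is now fixed. If $\mathcal E$ occurs, some $\tilde x\in\mathcal N$ satisfies $|E_1(\tilde x)-E_2(\tilde x)|\ge\eps/4$ and $E_2(\tilde x)\le2$. For this flow, $S>0$ and
\[
|E_1(\tilde x)-E_2(\tilde x)|\ge\delta:=\max(\eps/4,\,S-4).
\]
The squared differences of $g_{\tilde x}$ within the pairs sum to at most $BNS$. By Hoeffding's inequality, the last event has probability at most $2\exp(-N\delta^2/(2BS))$. Distinguishing $S\le5$ from $S>5$ gives $\delta^2/S\ge\eps^2/80$. The failure probability is thus at most
\[
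4\,(225Nm^2B/\eps)^{m+1}\exp\!\big(-\eps^2N/(160B)\big),
\]
which is below $2^{-m}$ when $C$ is large enough.
\end{proof}

The scenarios do not have to be listed. In particular, the average solution cost over a box of scenarios has a compact approximate formulation.

\begin{corollary}\label{cor:box}
Assume that the bounds are independent random variables with explicitly given distributions, that each of their values has probability at least $\rho$, and that all scenarios are feasible. Then an $\eps$-reduction of size polynomial in $m$, $1/\eps$ and $\ln(1/\rho)$ can be computed in randomized polynomial time.
\end{corollary}

\begin{proof}
We have $\lambda\le1+\ln(1/\rho)$, and the scores are determined by the marginal distributions. Choose a bound $j$ and a value $\theta$ with probability $\Pr[\theta_j=\theta]/(\bar\sigma\Pr[\theta_j\ge\theta])$. Fix this bound to $\theta$ and draw the others independently. Scenario $i$ is obtained with probability $\sum_jw_i/(\bar\sigma r_{ij})=w_i\sigma_i/\bar\sigma$, so Theorem~\ref{th:upper} applies.
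\end{proof}

\subsection{An almost cubic number of scenarios is necessary}\label{sec:lower}

The bound of Theorem~\ref{th:upper} multiplies three quantities: the number of bounds, the length of a repair cycle and the dimension of the flows. We show that a single network can require all three, together with the factors $\lambda$ and $\eps^{-2}$.

\begin{theorem}\label{th:lower}
Fix $c>0$. Let $m$ be large enough, let $m^{-c}\le\eps\le1/15$, and let $H\le m^c$ be a positive integer. For each of $MCF$ and $MF$, there is an instance on an acyclic network with at most $m$ arcs, with rarity $O(H\log m)$, and with at least
\[
\frac{H\,m^3}{\eps^2}\;2^{-O(\sqrt{\log m\log\log m})}
\]
scenarios, such that every $\eps$-reduction for $d_{val}$ keeps at least half of them. This remains true if the reduction only has to be accurate on the optimal nominal flows. When $H=1$, all weights are equal.
\end{theorem}

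The main obstacle is that $\varphi_i$ is $1$-Lipschitz for $d_{val}$. If the repair costs of two flows differ by almost $m$, then the flows themselves are at distance almost $m$. Storing each bit of a flow on its own long cycle would leave room for very few bits. We store them in an error-correcting code instead, and let the repair cycle decode one bit many times.

We use three standard tools.

\begin{property}[Bene\v s networks; \cite{Benes}, \cite{Leighton} Section 3.2]\label{pr:benes}
For $r\ge1$, there is a digraph with $2r+1$ layers of $2^r$ nodes and $2^{r+1}$ arcs from each layer to the next, in which every bijection from the first layer to the last is realized by node-disjoint paths.
\end{property}

\begin{property}\label{pr:code}
Let $q$ be a power of $2$. The binary linear code $\mathcal C$ formed by the maps $y:\F_q^\tau\to\F_2$ whose sum on every affine line is $0$ has dimension at least $(q-1)^\tau/\tau!$.
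\end{property}

\begin{proof}
We have $\sum_{\zeta\in\F_q}\zeta^e=0$ for $0\le e\le q-2$. Hence every polynomial of total degree at most $q-2$ sums to $0$ on every line. These polynomials define distinct functions and form a space of dimension $\binom{q-2+\tau}{\tau}\ge(q-1)^\tau/\tau!$. It remains to note that the line--point incidence matrix has the same rank over $\F_2$ and over $\F_q$.
\end{proof}

\begin{property}\label{pr:sidon}
For $\mu\ge1$, there is a set $Z\subseteq\F_2^{2\mu}$ of size $2^\mu$ such that, for all real numbers $(\delta_\beta)_{\beta\in Z}$ and for $\eta$ uniform in $\F_2^{2\mu}$,
\[
\mathbb E\,\Big|\sum_{\beta\in Z}\delta_\beta(-1)^{\langle\beta,\eta\rangle}\Big|\ge\Big(\frac13\sum_{\beta\in Z}\delta_\beta^2\Big)^{1/2}.
\]
\end{property}

\begin{proof}
Take $Z=\{(\zeta,\zeta^3):\zeta\in\F_{2^\mu}\}$. If $\zeta_1\ne\zeta_2$, the identity $\zeta_1^3+\zeta_2^3=(\zeta_1+\zeta_2)^3+(\zeta_1+\zeta_2)\zeta_1\zeta_2$ shows that the sum of the two corresponding elements of $Z$ determines $\{\zeta_1,\zeta_2\}$. Four elements of $Z$ can thus sum to $0$ only if they are equal in pairs. The random sum $W$ of the statement therefore satisfies $\mathbb EW^2=\sum_\beta\delta_\beta^2$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. H\"older's inequality gives $\mathbb E|W|\ge(\mathbb EW^2/3)^{1/2}$.
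\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We first construct an instance $I_0$ in which the flows are circulations, the arc demands are $0$ and the capacities are uncertain. All its scenarios admit the zero circulation. We convert it into instances of $MCF$ and $MF$ at the end.

\step{Parameters}

Logarithms are in base $2$. Let $q=2^{\lceil\sqrt{\log m\log\log m}\,\rceil}$ and $\tau=\lfloor\log_qm\rfloor-2$, so that $m/q^3<q^\tau\le m/q^2$. Each point of $\F_q^\tau$ lies on $R=(q^\tau-1)/(q-1)$ lines, which have no other point in common. Let $K$ be the dimension of the code $\mathcal C$ of Property~\ref{pr:code}. Choose a set $\mathcal I$ of $K$ points on which the codewords take all $2^K$ possible values.

Let $M=2^\mu$ be the largest power of $2$ such that $M\le1/(108\eps^2)$, and let $Z$ be given by Property~\ref{pr:sidon}. We have $\mu\ge1$, and $2\mu\le q-1$ for large $m$. Set
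\[
D=2\log(4q^\tau),\qquad L=8q(D+2),\qquad \Gamma=LR .
\]
Finally, let $k$ be the largest integer such that $J=\binom{2k}k\le\Gamma/20$. Then $J>\Gamma/80$. We denote by $\mathcal T$ the family of the $J$ subsets of size $k$ of $\{1,\dots,2k\}$.

\step{Construction of the network}

The network $G_0=(V_0,A_0)$ has two special nodes $o$ and $p$ and four parts.

\begin{itemize}
\item \textit{Triggers.} For each $e\in\{1,\dots,2k\}$, a directed path of $2\Gamma$ arcs, called \textit{wire} $e$, leads from $o$ to a node $a_e$. For each $S\in\mathcal T$ there is a node $v_S$, with arcs $(a_e,v_S)$ for $e\in S$, an arc $(v_S,o)$ and an arc $(v_S,p)$.

\item \textit{Selectors.} For each $e\in\{1,\dots,2k\}$, \textit{selector} $e$ is a directed cycle of $2\Gamma$ arcs, one of which is denoted by $(p_e,p'_e)$. We add the arcs $(p,p_e)$ and $(p'_e,o)$.

\item \textit{Cells.} There is one cell for each point of $\F_q^\tau$, and one cell for each pair $(j,e)$ with $1\le j\le R$ and $1\le e\le2\mu$. A cell contains a directed cycle $(z_0,z_1,\dots,z_{2L-1})$. Its entries are $in_0=z_0$ and $in_1=z_L$. Its exits are two additional nodes $out_0$ and $out_1$, reached by the \textit{exit arcs}
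\[
(z_1,out_0),\quad(z_{2L-1},out_1),\quad(z_{L+1},out_1),\quad(z_{L-1},out_0).
\]

\item \textit{Router.} This is a Bene\v s network with $4q^\tau$ nodes per layer, whose paths have $D$ arcs. Node $p$ and the exits of the cells are identified with distinct nodes of its first layer. Node $o$ and the entries are identified with distinct nodes of its last layer. This is possible since there are at most $q^\tau+(q-1)R=2q^\tau-1$ cells.
\end{itemize}

The triggers will determine which scenarios require a repair, the selectors which of these repairs are long, and the cells the exact length of the long repairs.

We have $D,k=O(\log m)$ and $q^\tau\le\Gamma=O(q^\tau\log m)$. Hence $|A_0|=O(q^{\tau+1}\log^2m)=o(m)$.

\step{Construction of the test flows and of the scenarios}

A \textit{test flow} is indexed by a \textit{level} $h\in\{1,\dots,H\}$, two sets $T,U\in\mathcal T$, a codeword $y\in\mathcal C$ and a vector $\eta\in\F_2^{2\mu}$. The cell of a point $\alpha$ holds the bit $y_\alpha$, and cell $(j,e)$ holds the bit $\eta_e$. The flow is given in Table~\ref{tab:instance}. It is a circulation because each $e$ belongs to $J/2$ sets of $\mathcal T$.

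A scenario is indexed by a level $h$, two sets $T,U\in\mathcal T$, a point $\alpha\in\mathcal I$ and a vector $\beta\in Z$. It defines $R$ disjoint sequences of cells, called \textit{blocks}. Block $j$ consists of the cells of the $q-1$ points other than $\alpha$ on the $j$-th line through $\alpha$, followed by the cells $(j,e)$ such that $\beta_e=1$. In any test flow, the bits of each block sum to $y_\alpha\oplus\langle\beta,\eta\rangle$ modulo $2$.

By Property~\ref{pr:benes}, we can choose node-disjoint paths in the router which connect:
\begin{itemize}
\item node $p$ to $in_0$ of the first cell of block $1$;
\item $out_0$ and $out_1$ of each cell to, respectively, $in_0$ and $in_1$ of the next cell of the same block;
\item $out_0$ of the last cell of block $j$ to $in_0$ of the first cell of block $j+1$, or to $o$ if $j=R$.
\end{itemize}
The capacities of the scenario are given in Table~\ref{tab:instance}.

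\begin{table}[H]\centering
\begin{tabular}{lll}\hline
\textbf{Arcs} & \textbf{Test flow} $(h,T,U,y,\eta)$ & \textbf{Capacity in scenario} $(h,T,U,\alpha,\beta)$\\\hline
wire $e$ & $(hJ/2)\,\mathbf 1_{e\in T}$ & $HJ$\\
$(a_e,v_S)$ & $h\,\mathbf 1_{e\in T}$ & $h$\\
$(v_S,o)$ & $h\,|S\cap T|$ & $hk-\mathbf 1_{S=T}$\\
$(v_S,p)$ & $0$ & $\mathbf 1_{S=T}$\\
selector $e$ & $\mathbf 1_{e\in U}$ & $1$\\
$(p,p_e)$, $(p'_e,o)$ & $0$ & $\mathbf 1_{e\in U}$\\
cycle of a cell & the bit of the cell & $1$\\
exit arcs & $0$ & $1$\\
router & $0$ & $1$ on the chosen paths, $0$ elsewhere\\\hline
\end{tabular}
\caption{Test flows and scenarios of $I_0$.}\label{tab:instance}
\end{table}

All entries of the table are at most $HJ$, so each test flow has $\ell_1$ norm at most $Y=HJ|A_0|$. Each level contains $N_1=J^2KM$ scenarios. A scenario of level $h$ receives the weight $\Theta^h$, where $\Theta=\lceil8Y^2N_1^2/\eps\rceil$. We work with these unnormalized weights, since scaling $w$ and $w'$ together does not affect reductions. After normalization, the rarity is at most $1+\ln(2N_1\Theta^{H-1})=O(H\log m)$.

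We have $J>q^\tau/80$, $K\ge q^\tau/(2\tau)^\tau$ and $M>1/(216\eps^2)$. Both $q$ and $(2\tau)^\tau$ are $2^{O(\sqrt{\log m\log\log m})}$. The number $HN_1$ of scenarios is thus as announced.

\step{Solution costs of the test flows}

Let $\nu_\beta\le2(q-1)R$ be the total number of cells in the blocks of a scenario, which only depends on $\beta$. Let $\Gamma_\beta=(\nu_\beta+1)(D+2)$, so that $5\le\Gamma_\beta\le\Gamma/4$. We claim that the cost of the test flow $x=(h,T,U,y,\eta)$ in the scenario $i=(h',T',U',\alpha,\beta)$ is
\begin{equation}\label{eq:costs}
\varphi_i(x)=\begin{cases}
0&\text{if $h'>h$, or if $h'=h$ and $T'\ne T$,}\\
5&\text{if $(h',T')=(h,T)$ and $U'\ne U$,}\\
\Gamma_\beta+\Gamma\,(y_\alpha\oplus\langle\beta,\eta\rangle)&\text{if $(h',T',U')=(h,T,U)$.}
\end{cases}
\end{equation}
In all cases, including $h'<h$, we also have $\varphi_i(x)\le Y$, as the zero circulation is feasible.

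In the first case, Table~\ref{tab:instance} shows that $x$ is feasible. In the two other cases, the only violated capacity is that of $(v_T,o)$, and it is exceeded by one unit. Consider the residual digraph, in which an arc $a$ can be used forward if $x_a<u^i_a$ and backward if $x_a>0$. Rerouting one unit along a shortest residual path from $v_T$ to $o$ restores feasibility. Conversely, for any feasible $x'$, a sign-compatible decomposition of $x'-x$ into unit cycles contains a cycle which uses $(v_T,o)$ backward. The rest of this cycle is a residual path from $v_T$ to $o$. Hence $\varphi_i(x)$ is equal to $1$ plus the residual distance from $v_T$ to $o$. There are three kinds of simple residual paths.

\begin{enumerate}
\item The path goes backward to a node $a_e$ with $e\in T$. All arcs leaving $a_e$ are saturated, so the path must follow wire $e$ backward. The cost is $2\Gamma+2$.

\item The path goes to $p$ and then through a selector $e\in U'$. If $e\notin U$, it uses $(p_e,p'_e)$ and the cost is $5$. If $e\in U$, it must go backward around the selector and the cost is $2\Gamma+3$.

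\item The path goes to $p$ and enters the router. It then visits all the cells of the blocks in order, and uses $\nu_\beta+1$ paths of the router. The cycle of a cell can only be followed forward if its bit $b$ is $0$, and only backward if $b=1$. The distance in the cell from $in_e$ to $out_{e'}$ is therefore $2$ if $e'=e\oplus b$, and $L+2$ otherwise. Each block must be entered at $in_0$ and left at $out_0$. This requires no long crossing if the bits of the block sum to $0$, and one otherwise. The smallest cost is thus
\[
2+(\nu_\beta+1)D+2\nu_\beta+LR\,(y_\alpha\oplus\langle\beta,\eta\rangle)=\Gamma_\beta+\Gamma\,(y_\alpha\oplus\langle\beta,\eta\rangle).
\]
\end{enumerate}

The last value lies between $5$ and $5\Gamma/4$. Since $|U|=|U'|$, the set $U'\setminus U$ is nonempty exactly when $U'\ne U$. This proves~\eqref{eq:costs}.

\step{The lower levels are negligible}

Let $w'\ge0$ satisfy $|\Phi'-\Phi|\le\eps\Phi$ on all test flows. A scenario $i$ of level $h'$ costs at least $1$ for some test flow $x$ of level $h'$. The higher levels cost nothing for $x$, so $\Phi(x)\le2YN_1\Theta^{h'}$. It follows that
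\[
w'_i\le\Phi'(x)\le4YN_1\Theta^{h'} ,
\]
and $w_i$ satisfies the same bound. For any test flow, the scenarios of level less than $h$ therefore contribute at most $8Y^2N_1^2\Theta^{h-1}\le\eps\Theta^h$ to each of $\Phi$ and $\Phi'$.

\step{Half of the scenarios must be kept}

Fix $(h,T,U)$ and consider the group of the $KM$ scenarios $(h,T,U,\alpha,\beta)$. Write their new weights as $(1+\delta_{\alpha\beta})\Theta^h$. A discarded scenario has $\delta_{\alpha\beta}=-1$.

Take any $\eta$ and any codeword $y$, and let $\bar y$ be the codeword which differs from $y$ at every point of $\mathcal I$. Let $x$ and $\bar x$ be the test flows $(h,T,U,y,\eta)$ and $(h,T,U,\bar y,\eta)$. By~\eqref{eq:costs} and $10J\le\Gamma/2$,
\[
\Phi(x)+\Phi(\bar x)\le\Theta^h\Big(\tfrac32\Gamma KM+10JKM+2\eps\Big)\le\Theta^h(2\Gamma KM+2\eps).
\]
A scenario $i$ of the group satisfies $\varphi_i(\bar x)-\varphi_i(x)=\Gamma(-1)^{y_\alpha+\langle\beta,\eta\rangle}$. Any other scenario of level at least $h$ has the same cost for $x$ and $\bar x$. Subtracting the errors $\Phi'-\Phi$ at these two flows and dividing by $\Theta^h$, we obtain
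\[
\Gamma\,\Big|\sum_{\alpha\in\mathcal I}(-1)^{y_\alpha}\sum_{\beta\in Z}\delta_{\alpha\beta}(-1)^{\langle\beta,\eta\rangle}\Big|\le\eps(2\Gamma KM+2\eps)+2\eps\le3\eps\Gamma KM .
\]
The values of $y$ on $\mathcal I$ are arbitrary. Hence, for every $\eta$,
\[
\sum_{\alpha\in\mathcal I}\Big|\sum_{\beta\in Z}\delta_{\alpha\beta}(-1)^{\langle\beta,\eta\rangle}\Big|\le3\eps KM .
\]
Let $n_\alpha\le M$ be the number of discarded scenarios of the group with point $\alpha$. Averaging over $\eta$ and using Property~\ref{pr:sidon} gives
\[
3\eps KM\ge\sum_{\alpha}\sqrt{n_\alpha/3}\ge\frac1{\sqrt{3M}}\sum_\alpha n_\alpha .
\]
Since $M\le1/(108\eps^2)$, we get $\sum_\alpha n_\alpha\le KM/2$. Every group thus keeps at least half of its scenarios.

\step{Construction of $I_{MCF}$ and $I_{MF}$ from $I_0$}

Let $\bar u=HJ$. We use the usual transformation into a transportation problem. Each arc $a=(v,v')$ of $G_0$ becomes a node with supply $\bar u$ and two outgoing arcs $a^+=(a,v')$ and $a^-=(a,v)$ of capacity $\bar u$. Each node $v\in V_0$ must receive $\bar u$ times its outdegree in $G_0$. Sending $x_a$ on $a^+$ and $\bar u-x_a$ on $a^-$ is a bijection from the circulations $0\le x\le\bar u$ of $G_0$ to the flows of this acyclic network. It doubles all distances.

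In $I_{MCF}$, the costs and the nominal arc demands are $0$, and scenario $i$ sets the demand of $a^-$ to $\bar u-u^i_a$. All test flows are optimal nominal flows, and their solution costs are exactly doubled.

In $I_{MF}$, scenario $i$ sets the capacity of $a^+$ to $u^i_a$. The supplies become the capacities of arcs leaving a new node $s'$, and the amounts to be received become the capacities of arcs entering $t$. The source $s$ is joined to $s'$ by a path of $n'=|V_0|+|A_0|+1$ arcs of capacity $\bar u|A_0|$. The flows of maximum value $\bar u|A_0|$ correspond to the circulations of $G_0$. In particular, the test flows are optimal nominal flows, and each scenario admits a flow of this value.

A scenario flow of smaller value can thus be augmented by one unit along a simple path. This reduces its distance to a test flow by $n'$ between $s$ and $s'$, and increases it by at most $n'$ elsewhere. Some nearest scenario flow therefore has maximum value, and the solution costs of the test flows are again exactly doubled.

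Both networks have $O(|A_0|)=o(m)$ arcs. The bound on the rarity only used the weights, so it still holds.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} determine the worst case.

\begin{corollary}\label{cor:tight}
For each $c>0$ there is a constant $C$ such that the following holds for $m^{-c}\le\eps\le1/15$ and $C\log m\le\lambda\le m^c$. Over the instances of $MCF$, or of $MF$, with at most $m$ arcs and rarity at most $\lambda$, the worst-case size of a smallest $\eps$-reduction for $d_{val}$ is $m^{3\pm o(1)}\lambda/\eps^2$.
\end{corollary}

In $I_{MCF}$, a test flow becomes the unique optimal nominal flow when the nominal demands are set equal to it. The same holds in $I_{MF}$ with the nominal capacities. The lower bound therefore also applies to reductions which only have to preserve the optimal value of the proactive problem, for every choice of the nominal data.

\section{Scenario reduction for flow problems with distance $d_{struct}$}\label{sec:struct}

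With $d_{val}$, a scenario has a positive cost exactly when one of its $2m$ bounds is violated. With $d_{struct}$, this depends on a whole set of arcs, and no polynomial reduction exists.

\begin{theorem}
For $d_{struct}$, every instance has a reduction of size at most $2^m$ which preserves $\Phi$ exactly. For each of $MCF$ and $MF$ and each $k\ge1$, there is an instance with at most $7k+1$ arcs and $\binom{2k}k$ equally weighted scenarios, all of which are kept by every $\eps$-reduction with $\eps<1$.
\end{theorem}

\begin{proof}
The value $\varphi_i(x)$ only depends on the support of $x$. The functions $\varphi_i$ thus lie in a space of dimension at most $2^m$, and the first claim is Carath\'eodory's theorem for cones.

\step{Construction of $I_{MF}$}

The network has $2k$ parallel arcs $e_1,\dots,e_{2k}$ of capacity $2$ from $s$ to a node $v$, and $k+1$ parallel arcs of capacity $1$ from $v$ to $t$. For each subset $T$ of size $k$ of $\{1,\dots,2k\}$, scenario $T$ lowers to $1$ the capacities of the arcs $e_j$ with $j\in T$.

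Let $x^T$ be a maximum nominal flow whose support consists of these $k$ arcs and of all the arcs entering $t$. A scenario flow with this support must send $k+1$ units through the arcs indexed by $T$. This is impossible in scenario $T$. It is possible in any other scenario, where one of these arcs has capacity $2$. Scenario $T$ is thus the only one with a positive cost for $x^T$, and discarding it gives $\Phi'(x^T)=0<\Phi(x^T)$.

\step{Construction of $I_{MCF}$}

Identify $s$ and $t$, and set all supplies and costs to $0$. Replace $e_j$ by three arcs $(s,v_j)$, $(v_j,v)$ and $(v,v_j)$ of capacity $3$. The nominal demand of $(v,v_j)$ is $1$, and scenario $T$ raises it to $2$ for $j\in T$. All other demands are $0$. The arcs $(v_j,v)$ and $(v,v_j)$ belong to the support of every feasible flow, and the possible values on $(s,v_j)$ are exactly those of $e_j$ in $I_{MF}$. The same argument applies.
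\end{proof}

\section{A case study: line planning with uncertain passenger demands}\label{sec:line}

The case study of~\cite{AE21} considers a railway network with edge set $E$ and a set $\mathcal L$ of candidate lines. A solution gives each line $l$ a frequency $f_l\in\{0,\dots,F\}$, and a line is deployed when its frequency is positive. After dividing by the train capacity and rounding up, the constraints of scenario $i$ read
\[
\sum_{l\ni e}f_l\ge\theta_{ie},\qquad e\in E,
\]
for some integers $\theta_{ie}$. We assume that each scenario is feasible. Definition~\ref{def:depth} and depth sampling apply with these $|E|$ constraints in place of the arc bounds. A reduction must now be accurate for all $f\in\{0,\dots,F\}^{\mathcal L}$. The difference between the two distances disappears in this problem.

\begin{theorem}
For some $N=O(|E|\,|\mathcal L|\,\lambda\,\eps^{-2}\log(F+1))$, depth sampling returns, with probability at least $1-2^{-|\mathcal L|}$, a vector which is an $\eps$-reduction for both $d_{val}$ and $d_{struct}$.
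\end{theorem}

\begin{proof}
Consider $d_{val}$, and let $v_{ie}(f)$ be the violation of the constraint of edge $e$. A unit change in one frequency reduces it by at most $1$. Moreover, since the scenario is feasible, an edge with a positive violation lies on a line whose frequency can be raised. Hence
\[
\max_ev_{ie}(f)\le\varphi_i(f)\le\sum_ev_{ie}(f).
\]
The left inequality shows that~\eqref{eq:depth} still holds. The right one then gives $\varphi_i\le\sigma_i\Phi$.

Consider $d_{struct}$. A set of deployed lines admits feasible frequencies if and only if each edge $e$ lies on at least $\lceil\theta_{ie}/F\rceil$ of them. This is the previous case for binary variables. The new thresholds are nondecreasing in $\theta_{ie}$, so~\eqref{eq:depth} holds with the same depths, and again $\varphi_i\le\sigma_i\Phi$.

In both cases, when $\Phi(f)>0$, the ratio $\Phi'(f)/\Phi(f)$ is an average of $N$ independent variables of mean $1$ with values in $[0,\bar\sigma]$. By~\eqref{eq:harmonic}, $\bar\sigma\le|E|\lambda$. By Chernoff's inequality, the ratio differs from $1$ by more than $\eps$ with probability at most $2\exp(-\eps^2N/(3|E|\lambda))$. A union bound over the two distances and the $(F+1)^{|\mathcal L|}$ solutions concludes the proof.
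\end{proof}

\section*{Conclusion}

We determined how many scenarios are needed to preserve the objective of the proactive min-cost flow and max-flow problems. For $d_{val}$ the worst case is $m^{3\pm o(1)}\lambda/\eps^2$, and a sampling rule based only on the ranks of the arc bounds attains it. For $d_{struct}$ the worst case is exponential for flows, but polynomial for line planning. These are worst-case bounds on the size of the formulation, and we have not evaluated the sampling rule numerically.

Some questions remain open. Our bounds for $d_{val}$ differ by a factor $2^{O(\sqrt{\log m\log\log m})}$, which mostly comes from the code. The networks of Theorem~\ref{th:lower} are sparse, and we do not know whether $nm^2$ is the right order when $m$ is much larger than $n$. Finally, our lower bounds concern subsets of the given scenarios which preserve solution costs. Fewer scenarios might be enough if artificial scenarios are allowed, or if one only has to preserve a near-optimal solution for fixed nominal data.

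\end{document}
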